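# Weighted Neural Tangent Kernel: Sharp Stability under Sparse and Heavy-Tailed Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Neural Tangent Kernel (WNTK) describes a wide network in which every parameter has its own learning rate. Tan, Wu and Huang bound its movement during training by $O(a_{\max}^2d^{-1/2})$, where $d$ is the width and $a_{\max}$ is the largest rate. At every depth, and under the same assumption on the activation, we improve this to $\kappa^2d^{-1+\epsilon}$ for $\kappa\le d^{1/2-\epsilon}$. Here $\kappa$ is the largest *average* rate entering or leaving a neuron. Both exponents and the threshold $\kappa\approx\sqrt d$ are optimal. A second stability theorem allows some neurons to have far larger rates. It implies that, for independent random rates, a finite mean suffices for stability and for equivalence to WNTK regression. No moment of lower order suffices.

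## 1 Introduction

A wide Neural Network (NN) trained by gradient descent behaves like a kernel method, because its Neural Tangent Kernel (NTK) hardly moves (Jacot et al., 2018). To model other optimizers, Tan et al. (2021) give each parameter $\theta_p$ a learning rate $\eta a_p$. The relevant kernel is then the WNTK
$$\mathcal A(x,x')=\sum_p a_p\,\partial_{\theta_p}f(\theta,x)\,\partial_{\theta_p}f(\theta,x').$$
Following them, we call the $a_p$ *weights*. Their central estimate, Theorem 2 of that paper, is
$$\sup_t\|\mathcal A_t-\mathcal A_0\|_F\le C\,a_{\max}^2\,d^{-1/2}. \tag{1}$$
Their lazy-regime and equivalence theorems rest on it.

However, (1) is informative only when $a_{\max}=o(d^{1/4})$. For a layer with $d^2$ independent weights, this demands $\mathbb P(a_p>u)=o(u^{-8})$, although the limiting kernel involves only the mean. It also excludes very sparse training, where a few large rates replace many small ones. In this paper, we determine how uneven the rates can be. Our contributions are as follows.

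1. We prove stability when an arbitrarily slowly vanishing share of the weight sits on neurons with very large rates, provided incoming and outgoing rates are not both large at one neuron (**Theorem 2**).
2. We replace the right side of (1) by $\kappa^2d^{-1+\epsilon}$ (**Theorem 3**). The same rate holds for the equivalence with WNTK regression (**Theorem 4**).
3. We prove stability and equivalence for independent weights with a finite mean (**Theorem 5**).
4. We show that the rate, the threshold and the moment order are optimal at every depth (**Theorem 6**).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the results. The Appendix contains the full proofs of those that are only sketched there.

## 2 Related Work

The $d^{-1/2}$ stability bound and the induction on training time go back to Du et al. (2019) and Lee et al. (2019), whose argument underlies (1). For equal learning rates, Dyer and Gur-Ari (2020) derived the order $1/d$ from a conjecture on correlation functions. Huang and Yau (2020) proved that order, up to logarithms and time-dependent factors, for gradient flow with several bounded derivatives of the activation. The cancellation of odd terms that we use comes from these two works. Theorem 3 treats arbitrary arrays of rates with the optimal dependence on them, and needs only a Lipschitz derivative.

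Yang and Hu (2021) classify layer-wise scalings of wide networks. The closest work on unequal neurons is Caron et al. (2025), who rescale the outputs of the nodes of a shallow network. In their model, the kernel is stable in exactly the case where its initial limit is deterministic. With unequal learning rates these properties separate: the first can fail at $\kappa\asymp\sqrt d$, while the second holds for all $\kappa=o(d)$.

Our proof of Theorem 2 bounds Gaussian widths layer by layer, in the spirit of Bartlett and Mendelson (2002). Lemma 1 is a simple multiplier inequality of the kind developed by Mendelson (2016).

## 3 Recap of WNTK

Fix $L\ge2$ and $d_0$. Let $d_1=\dots=d_{L-1}=d$ and $d_L=1$. The network is
$$z^0=x,\qquad h^l=W^lz^{l-1}/\sqrt{d_{l-1}},\qquad z^l=\sigma(h^l),\qquad f(\theta,x)=h^L,$$
and the entries of $\theta_0$ are independent standard Gaussians. The parameter $W^l_{ij}$ has weight $a^l_{ij}\ge0$. Weights may depend on $d$, and are deterministic unless stated otherwise. The standard parameterization, with fan-in variances and step $\eta/d$, reduces to this one by rescaling $\sigma$, the inputs and the weights of each layer.

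**Assumptions.**

- As in Tan et al. (2021), $\dot\sigma$ is bounded and Lipschitz. We exclude $\sigma\equiv0$.
- The $n$ training inputs $\mathcal X$ lie in a fixed finite set $\bar{\mathcal X}$, which also contains the test inputs.

With residual $g_t=f(\theta_t,\mathcal X)-\mathcal Y$, training is
$$\theta_{t+1}=\theta_t-\eta\,a\odot\sum_{x\in\mathcal X}g_t(x)\nabla f(\theta_t,x),$$
where $\odot$ is the entrywise product. We interpolate $\theta_t$ linearly between integer times. With $\langle u,v\rangle_a=\sum_pa_pu_pv_p$, put
$$\mathcal A_{t,s}(x,x')=\langle\nabla f(\theta_t,x),\nabla f(\theta_s,x')\rangle_a,\qquad \mathcal A_t=\mathcal A_{t,t}.$$
We bound the *drift*
$$\mathcal D=\sup_{t,s\ge0}\ \max_{x,x'\in\bar{\mathcal X}}|\mathcal A_{t,s}(x,x')-\mathcal A_0(x,x')|.$$
The left side of (1) is at most $n\mathcal D$. For integer $t$,
$$f(\theta_{t+1},x)-f(\theta_t,x)=-\eta\int_0^1\mathcal A_{t+s,t}(x,\mathcal X)\,g_t\,ds. \tag{2}$$

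Let $\Sigma^{(1)}(x,x')=x^\top x'/d_0$. For a centered Gaussian process $h$ with covariance $\Sigma^{(l-1)}$, let $\Sigma^{(l)}=\mathbb E\,\sigma(h(x))\sigma(h(x'))$ and $\dot\Sigma^{(l)}=\mathbb E\,\dot\sigma(h(x))\dot\sigma(h(x'))$. As $d\to\infty$, we have $\|z^{l-1}\|^2/d_{l-1}\to\Sigma^{(l)}(x,x)$ in probability. If all weights of layer $l$ equal $\mu_l$, then $\mathcal A_0$ converges in probability to
$$\mathcal A_\infty=\sum_{l=1}^L\mu_l\,\Sigma^{(l)}\prod_{l'=l+1}^L\dot\Sigma^{(l')}. \tag{3}$$
Both facts are proved in Yang (2020).

For fixed $R$ and $\gamma\in(0,1/2)$, define the event
$$\mathcal I=\{\|g_0\|\le R,\ \ \|I-\eta\mathcal A_0(\mathcal X,\mathcal X)\|_{op}\le1-2\gamma\}.$$
Suppose that $\mathcal A_0(\mathcal X,\mathcal X)$ has a positive definite limit and $\eta<2/\lambda_{\max}$, as under the assumptions of Tan et al. Then suitable $R,\gamma$ make $\mathbb P(\mathcal I)$ arbitrarily close to one for large $d$.

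Labels may be fixed, or equal to fixed values plus $f(\theta_0,\mathcal X)$. The second choice trains the *centered* network $f(\theta,\cdot)-f(\theta_0,\cdot)$, whose initial output is zero.

## 4 Theory: WNTK and Uneven Learning Rates

Constants may depend on the fixed quantities of Section 3 and on the parameters $M,k,\epsilon,\delta$ below. They do not otherwise depend on the weights or on $d$.

### 4.1 Stability Analysis of WNTK

For each hidden neuron, take the average of its incoming weights and the average of its outgoing weights. Let $\kappa$ be the maximum of $1$ and all these averages. Thus $\kappa\le\max(1,a_{\max})$, and $a_{\max}$ can be as large as $d\kappa$.

**Theorem 1 (Stability at Initialization).** *Let $\bar a^l$ be obtained by averaging $a^l_{ij}$ over those indices that label hidden neurons. If $\kappa=o(d)$ and the entries of $\bar a^l$ tend to $\mu_l<\infty$ for each $l$, then $\mathcal A_0\to\mathcal A_\infty$ in probability.*

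**Proof Sketch.** The neurons of a layer are exchangeable, so replacing $a$ by $\bar a$ costs $O(\kappa/d)$ in mean square. See Appendix A.3.

During training, a neuron with incoming rate $\alpha$ moves by about $\alpha/\sqrt d$. If this is large, it amplifies the updates of the next layer. We record this through *effective rates*
$$\alpha^l_i=\frac1{d_{l-1}}\sum_ja^l_{ij}\Big(1+\frac{(\alpha_j^{l-1})^2}{d}\Big),\qquad \beta^l_j=\frac1{d_{l+1}}\sum_ia^{l+1}_{ij}\Big(1+\frac{(\beta_i^{l+1})^2}{d}\Big),$$
for $1\le l<L$, with $\alpha^0=0$ and $\beta^L=0$. The *load* of a hidden neuron is $\ell_i=1+\alpha_i+\beta_i$. Summing over all hidden neurons, define
$$\tau(K)=\frac1d\sum_i\ell_i\mathbf 1\{\ell_i>K\},\qquad \Gamma_k=\sum_i\Big(\frac{\alpha_i\beta_i}d\Big)^k.$$

**Theorem 2 (Stability during Training).** *Fix $M,k\ge1$ and $\epsilon,\delta>0$. There are $c,C>0$ with the following property. Suppose that $d^{-1}\sum_i\ell_i\le M$, that $\Gamma_k\le c$, and that for some $K\ge1$,*
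$$\rho:=Kd^{-1/2+\epsilon}+\sqrt{\tau(K)}\le c.$$
*Then, outside an event of probability at most $\delta$, the event $\mathcal I$ implies $\mathcal D\le C\rho$ and $\|g_t\|\le R(1-\gamma)^t$ for all integers $t\ge0$.*

**Proof Sketch.** The trained network is the initial network with a force added at each neuron, and these forces stay in an ellipsoid. A Gaussian width estimate controls their effect on every other neuron, uniformly over the ellipsoid. This estimate loses no factor growing with $d$, so $\tau(K)$ may vanish arbitrarily slowly. The condition on $\Gamma_k$ stops the forward and backward signals of a neuron from amplifying each other. See Appendix A.4.

That condition cannot be dropped. Take $L=2$, $\sigma(h)=h$, one input $x=1\in\mathbb R$, and $g_0=-1$. Give weight $d^{0.9}$ to the two parameters of the first neuron, and weight $1$ to all others. Then $\tau(3)\to0$ and $\mathcal A_0\to2$. Yet $\mathcal A_1\ge d^{-0.1}(W^2_{11}+\eta d^{0.4}W^1_{11})^2\to\infty$ in probability.

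**Theorem 3 (Sharp Rate).** *Fix $M,\epsilon,\delta>0$. Suppose that the average weight of each layer is at most $M$, and that $\kappa\le d^{1/2-\epsilon}$. For all large $d$, outside an event of probability at most $\delta$, the event $\mathcal I$ implies $\|g_t\|\le R(1-\gamma)^t$ for all integers $t\ge0$, and*
$$\mathcal D\le\kappa^2d^{-1+\epsilon}.$$

**Proof Sketch.** We expand the kernel to first order in the forces. The part that is odd in the output layer is small by concentration. The even part consists of second differences of $\dot\sigma$, which need not be of second order pointwise. Gaussian integration by parts turns them into second differences of $\sigma$, which are. See Appendix A.5.

For example, train only $N=d^{1/2+\epsilon}$ of the $d^2$ parameters of an inner layer, no two sharing a neuron, each with weight $d^2/N$. Then $a_{\max}=d^{3/2-\epsilon}$, so the bound (1) diverges. But $\kappa=d^{1/2-\epsilon}$, so Theorems 1 and 3 give the same limiting kernel dynamics as training the whole layer.

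### 4.2 Equivalence between WNTK Regression and the Trained NN

Let $f^{\rm lin}_t$ be the linearization of the network at $\theta_0$, trained with the same weights and step size.

**Theorem 4 (Lazy Regime and Equivalence).** *In the setting of Theorem 2 or 3, outside an event of probability at most $2\delta$, the event $\mathcal I$ implies the following for all $x\in\bar{\mathcal X}$. We have $\sup_{t\in\mathbb N}|f(\theta_t,x)-f_t^{\rm lin}(x)|\le C\mathcal D$. The limit $f^\star(x)=\lim_tf(\theta_t,x)$ exists, and*
$$\big|f^\star(x)-f(\theta_0,x)+\mathcal A_0(x,\mathcal X)\mathcal A_0(\mathcal X,\mathcal X)^{-1}g_0\big|\le C\mathcal D.$$

**Proof.** The entries of $\mathcal A_0$ have bounded moments by Lemma 2, so they are bounded by $C$ with probability $1-\delta$. By (2),
$$f(\theta_{t+1},x)-f(\theta_t,x)=-\eta\mathcal A_0(x,\mathcal X)g_t+O\big(\mathcal D(1-\gamma)^t\big).$$
The linear model obeys this recursion with no error term. Hence
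$$\|g_{t+1}-g^{\rm lin}_{t+1}\|\le(1-2\gamma)\|g_t-g_t^{\rm lin}\|+C\mathcal D(1-\gamma)^t,$$
and $\sum_t\|g_t-g_t^{\rm lin}\|\le C\mathcal D$. Sum the recursion over $t$, and use $\eta\sum_tg_t^{\rm lin}=\mathcal A_0(\mathcal X,\mathcal X)^{-1}g_0$. ∎

**Theorem 5 (A Finite Mean Suffices).** *Let the weights be independent of each other and of $\theta_0$. Let those of layer $l$ have a fixed law on $[0,\infty)$ with finite mean $\mu_l$. Suppose that $\mathcal A_\infty(\mathcal X,\mathcal X)$ is positive definite with largest eigenvalue less than $2/\eta$. Then, in probability, for all $x,x'\in\bar{\mathcal X}$,*
$$\sup_t|\mathcal A_t(x,x')-\mathcal A_\infty(x,x')|\to0,$$
$$f^\star(x)-f(\theta_0,x)+\mathcal A_\infty(x,\mathcal X)\mathcal A_\infty(\mathcal X,\mathcal X)^{-1}g_0\to0.$$

**Proof Sketch.** The rates $\alpha_i$ and $\beta_i$ depend on disjoint layers. With high probability, they and their product are dominated by uniformly integrable variables. This verifies the hypotheses of Theorem 2. See Appendix A.6.

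### 4.3 Sharpness

Take any depth $L\ge2$, with $\sigma=\sin$, $d_0=1$ and $\eta=1$. Train the centered network on one sufficiently small fixed input $x>0$ with label $1$. Let the weights vanish outside layer $L-1$ and have average $1$ in that layer. Let $r_i$ be the share of the total weight in row $i$, and put $\Lambda=\sum_ir_i\min(1,dr_i^2)$.

**Theorem 6 (Lower Bounds).** *For large $d$, each of $\mathcal A_0(x,x)-\mathcal A_1(x,x)$ and $f_1^{\rm lin}(x)-f(\theta_1,x)$ is at least $c\Lambda$ with probability at least $c\Lambda/(\Lambda+\max_ir_i)$. In particular, the following hold with probability bounded away from zero.*

*(i) If $d/\kappa$ rows have all weights equal to $\kappa\ge1$ and the others vanish, then $\mathcal D\ge c\min(1,\kappa^2/d)$.*

*(ii) If the weights are independent with $\mathbb P(a_p>u)=1/u$ for $u\ge1$, and are then divided by their average, then $\mathcal D\ge c$.*

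*In (ii), and in (i) when $\kappa=o(d)$, we have $\mathbb P(\mathcal I)\to1$ for suitable $R,\gamma$.*

**Proof Sketch.** The expected effect of one step can be computed neuron by neuron, and all contributions have the same sign. See Appendix A.7.

Part (i) matches Theorem 3 up to $d^\epsilon$. The law in (ii) has finite moments of every order below one.

## 5 Conclusion

The stability of the WNTK is governed by average rates per neuron. The worst-case drift is $\kappa^2d^{-1+o(1)}$, the critical value of $\kappa$ is $d^{1/2+o(1)}$, and the critical moment order for independent rates is one. The lower bounds are worst-case statements, and we have not removed the factor $d^\epsilon$. As in (1), the depth and the data are fixed, and ReLU is not covered.

## A Appendix

### A.1 Notations and Tools

Here $W^l$ denotes the initial matrix. Put $H=L-1$, $G^l=W^l/\sqrt d$ for $l\ge2$, and
$$m^l_{ij}=\frac{a^l_{ij}}{d_ld_{l-1}},\qquad \pi_i=\frac{\ell_i}d,\qquad b^l=\sqrt{d_l}\,\nabla_{h^l}f.$$
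Then $b^L=1$ and $\partial f/\partial W^l_{ij}=b^l_iz_j^{l-1}/\sqrt{d_ld_{l-1}}$. We omit layer indices when they are clear. Unmarked norms are Euclidean or operator norms, and $\xi$ is an auxiliary standard Gaussian vector.

A family of functions of $\theta_0$ is *tame* if each moment is bounded uniformly over the family, the width and the admissible weights. The letter $Y$ denotes a nonnegative tame variable that may change at each occurrence. Products and deterministic convex combinations of tame variables are tame, and so is $\|G^l\|$. By a high-moment bound, the maximum of polynomially many tame variables is at most $d^\epsilon Y$, for every $\epsilon>0$.

We use four standard results, with $2\le p<\infty$.

- **Sudakov–Fernique** (Vershynin, 2018, Theorem 7.2.11). If the increments of one centered Gaussian process have no larger variances than those of another, its expected supremum is no larger.
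- **Talagrand's comparison** (Vershynin, 2018, Section 8.6). If $\|\langle U,e\rangle\|_{\psi_2}\le\lambda$ for all unit $e$, then for every bounded set $\mathcal K$,
$$\Big\|\sup_{y\in\mathcal K}|\langle U,y\rangle|\Big\|_{L^p}\le C\sqrt p\,\lambda\,\mathbb E\sup_{y\in\mathcal K}|\langle\xi,y\rangle|.$$
- **Poincaré's inequality** (Pisier, 1986, Chapter 2). For a scalar function $F$, $\|F(\xi)-\mathbb EF\|_{L^p}\le C_p\big\|\|\nabla F\|\big\|_{L^p}$.
- **Meyer's inequality** (Nualart, 2006, Section 1.5). For a vector field $\Phi$,
$$\|\langle\xi,\Phi(\xi)\rangle-\operatorname{div}\Phi(\xi)\|_{L^p}\le C_p\big\|\|\Phi\|+\|D\Phi\|_F\big\|_{L^p}.$$

All constants are dimension-free. We apply the last two to locally Lipschitz functions that grow polynomially together with their derivatives.

### A.2 The Forced Network

Assume $\sum_i\pi_i\le M$ and fix an input $x$. For forces $v,u\in\mathbb R^{Hd}$ and $1\le l\le H$, define
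$$h^l=\frac{W^lz^{l-1}}{\sqrt{d_{l-1}}}+v^l,\quad z^l=\sigma(h^l),\quad q^l=\frac{(W^{l+1})^\top b^{l+1}}{\sqrt{d_{l+1}}},\quad b^l=\dot\sigma(h^l)\odot q^l+u^l.$$
The indirect effects of the forces are
$$\phi=h(v)-v-h(0),\qquad \psi=q(v,u)-q(0,0).$$
For a constant $B\ge1$, let $\mathcal E=\{v:\sum_iv_i^2/\pi_i\le B^2d\}$. Let $\mathcal E_S$ consist of its elements supported on a set $S$ of neurons. Tame bounds may depend on $B$ unless stated otherwise.

For a continuous map $y:\mathcal E_S\to\mathbb R^d$, put
$$\omega(y)=d^{-1/2}\,\mathbb E_\xi\sup_v|\langle\xi,y(v)-y(0)\rangle|.$$
Sudakov–Fernique and symmetry give the following comparison:
$$\|y(v)-y(v')\|\le\sum_{k=1}^3\|y_k(v)-y_k(v')\|\ \ \forall v,v'\quad\Longrightarrow\quad\omega(y)\le4\sum_{k=1}^3\omega(y_k). \tag{4}$$

**Lemma 1 (Multipliers).** *Let $G=W/\sqrt d$, where $W$ is a standard Gaussian matrix with $d$ columns, independent of two maps $y,y'$. Put $T_i=1+\sup_v|(Gy'(v))_i|$ and $\varsigma=1+\omega(y')+\|y'(0)\|/\sqrt d$. Then*
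$$\sup_v|(Gy(v)-Gy(0))_i|\le\omega(y)Y,\qquad T_i\le\varsigma Y.$$
*If $W$ is square, then also $\omega(T\odot Gy)\le\varsigma\,\omega(y)Y$.*

**Proof.** Condition on $y,y'$. The first two bounds follow from Talagrand's comparison applied to the row $W_i$.

For the third, let $k_i=\lceil T_i/\varsigma\rceil$, a function of $W_i$ alone. Let $P_k=\mathbb P(k_i=k)$. Tameness gives $P_k\le Ck^{-4}$, so $\mathbb EP_{k_i}^{-1/2}=\sum_k\sqrt{P_k}\le C$. Hence $\log(e/P_{k_i})$ is tame. For a unit vector $o$,
$$\mathbb E\big[\exp(\langle W_i,o\rangle^2/4)\mid k_i\big]\le\sqrt2/P_{k_i}.$$
By Jensen's inequality, the conditional squared $\psi_2$ norm of $\langle W_i,o\rangle$ is at most $C\log(e/P_{k_i})$.

Given all $k_i$ and $|\xi_i|$, the vector $U=d^{-1/2}\sum_i\xi_iT_iW_i$ is a sum of independent symmetric vectors. Conditionally, therefore,
$$\|\langle U,o\rangle\|_{\psi_2}^2\le C\varsigma^2\cdot\frac1d\sum_i\xi_i^2k_i^2\log(e/P_{k_i}).$$
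The average on the right has bounded moments. Finally,
$$\omega(T\odot Gy)=d^{-1/2}\,\mathbb E_\xi\sup_v|\langle U,y(v)-y(0)\rangle|,$$
so Talagrand's comparison and Jensen's inequality finish the proof. ∎

**Lemma 2 (Effect on One Neuron).** *The initial values $h_i(0)$ and $q_i(0,0)$ are tame, with bounds independent of $B$ and of the weights. With $s^2=\sum_{i\in S}\pi_i$, every hidden neuron $j$ satisfies*
$$\sup_{v,u\in\mathcal E_S}\big(|\phi_j|+|\psi_j|\big)\le sY.$$

**Proof.** For a tame family $T_i$, Cauchy–Schwarz gives
$$\omega(T\odot v^l)\le B\Big(\sum_{i\in S}\pi_iT_i^2\Big)^{1/2}\le sY,\qquad \sup_{u\in\mathcal E_S}d^{-1/2}\sum_iT_i|u_i|\le sY. \tag{5}$$
The map $z^{l-1}(\cdot)$ is independent of $W^l$. So (4), (5) and Lemma 1 with $y'=0$ give $\omega(z^l)\le sY$ by induction. Lemma 1 then bounds $\phi_j$.

For $\psi_j$, with $j$ in layer $k$, we rewrite the backward pass as a forward one. Put $y^k=\sqrt d\,e_j$ and
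$$y^l(v)=\dot\sigma(h^l(v))\odot G^ly^{l-1}(v),\qquad k<l\le H.$$
Each $\|y^l(0)\|/\sqrt d$ is tame, and $y^{l-1}(\cdot)$ is independent of $W^l$.

We claim that $\omega(y^l)\le sY$. This is trivial for $l=k$. If it holds for $l-1$, then $T_i=1+\sup_v|(G^ly^{l-1}(v))_i|$ is tame by Lemma 1. Writing $\Delta$ for the difference between two values of $v$,
$$\|\Delta y^l\|\le C\big(\|G^l\Delta y^{l-1}\|+\|T\odot G^l\Delta z^{l-1}\|+\|T\odot\Delta v^l\|\big).$$
Now (4), (5) and Lemma 1 prove the claim.

Unrolling the backward recursion gives
$$q^k_j(v,u)=G^Ly^H(v)+d^{-1/2}\sum_{k<l\le H}\langle G^ly^{l-1}(v),u^l\rangle.$$
By Lemma 1, the first term differs from its value at $v=0$ by at most $sY$. By (5), the sum is at most $sY$ in absolute value.

At $v=u=0$, both $q_j$ and $h_j$ are conditionally centered Gaussians with tame variances. This proves the assertion on initial values. ∎

Call a neuron *heavy* if $\ell_i>K$, and *light* otherwise.

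**Lemma 3 (Average Effect).** *For every $\epsilon>0$, the maps $h,z,q,b,\phi,\psi$ are Lipschitz on $\mathcal E\times\mathcal E$ with constant $d^\epsilon Y$. For every tame family $Y_i\ge0$,*
$$\sup_{v,u\in\mathcal E}\sum_i\pi_iY_i(\phi_i^2+\psi_i^2)\le\big(K^2d^{-1+2\epsilon}+\tau(K)\big)Y.$$

**Proof.** The recursions give a Lipschitz constant polynomial in the $\|G^l\|$ and in $\max_i\sup_{v,u}|q_i|$. Lemma 2 thus gives the first claim.

Let $S$ be the set of heavy neurons. By Lemma 2 for the whole ellipsoid, the terms with $i\in S$ contribute at most $\tau(K)Y$.

For the other terms, compare $(v,u)$ with its restriction to $S$. At the restricted forces, Lemma 2 bounds their sum by $\tau(K)Y$. The discarded forces have squared norm at most $2B^2K$, and $\pi_i\le K/d$ for light $i$. The difference therefore contributes at most $CK^2/d$, times $\max_iY_i$, times the squared Lipschitz constant. ∎

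### A.3 Proof of Theorem 1

A layer contributes $\sum_{ij}m_{ij}X_{ij}$ to $\mathcal A_0(x,x')$, where $X_{ij}=b_i(x)b_i(x')z_j(x)z_j(x')$ is tame. Let $\tilde m=m-\bar m$, where $\bar m$ corresponds to $\bar a$.

Consider an inner layer. The array $\tilde m$ sums to zero. The array $|\tilde m|$ has bounded total, and row and column sums at most $C\kappa/d$. By exchangeability, $\mathbb EX_{ij}X_{i'j'}$ takes a single value when $i\ne i'$ and $j\ne j'$. Subtracting this value leaves only pairs that share a row or a column. Hence
$$\mathbb E\Big(\sum_{ij}\tilde m_{ij}X_{ij}\Big)^2\le C\kappa/d.$$
The same argument with one index treats the output layer and each column of the first layer. Now apply (3). ∎

### A.4 Proof of Theorem 2

Take $c\le1$, so that $\alpha_i\beta_i\le d$ and $K\le\sqrt d$. Put
$$Z_i^2=1+\alpha_i^2/d,\qquad Q_i^2=1+\beta_i^2/d,\qquad \hat m_{ij}=m_{ij}Q_i^2Z_j^2.$$
By definition, $\sum_jm_{ij}Z_j^2=\alpha_i/d$ and $\sum_im_{ij}Q_i^2=\beta_j/d$. Both $Q_i^2\alpha_i$ and $Z_i^2\beta_i$ are at most $\alpha_i+\beta_i$. So the incoming and outgoing sums of $\hat m$ at a hidden neuron $i$ are each at most $\pi_i$.

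**Step 1: the forces.** We can write
$$\theta_t-\theta_0=\int a\odot\nabla f(\theta_s,x')\,d\nu_t(s,x'),$$
where $\nu_t$ has mass $-\eta\min(1,t-s)g_s(x')$ at each integer $0\le s<t$ and each $x'\in\mathcal X$. The signals $h,z,b$ at time $t$ and input $x$ are exactly those of the forced network with
$$
\begin{aligned}
v_i(t,x)&=\sqrt d\int\sum_jm_{ij}\,b_i(s,x')z_j(s,x')z_j(t,x)\,d\nu_t,\\
u_j(t,x)&=\sqrt d\,\dot\sigma(h_j(t,x))\int\sum_im_{ij}\,z_j(s,x')b_i(s,x')b_i(t,x)\,d\nu_t.
\end{aligned} \tag{6}
$$
Let $\bar v,\bar u$ be given by (6) with the same $\nu_t$, but with all signals taken at time zero.

**Step 2: the induction hypothesis.** By Lemma 2,
$$N_i=1+\max_x\sup_{v,u\in\mathcal E}\big(|h_i(v)-v_i|+|q_i(v,u)|\big)$$
is tame. Put $X_j=\max_x|x_j|$ at input nodes and $X'=1$ at the output node. For a constant $C_1$, define recursively
$$X_i=C_1N_i(1+F_i),\qquad F_i=\frac d{\alpha_i}\sum_jm_{ij}Z_j^2X_j^2,$$
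$$X'_j=C_1N_j(1+F'_j),\qquad F'_j=\frac d{\beta_j}\sum_im_{ij}Q_i^2(X_i')^2,$$
with $0/0=0$. The $F_i$ and $F'_j$ are deterministic averages, so all these variables are tame.

Suppose that for all $t,s\le T$ and all inputs:

- (a) $v(t,x),u(t,x)\in\mathcal E$;
- (b) $|z_i(t,x)|\le Z_iX_i$ and $|b_i(t,x)|\le Q_iX_i'$ for every hidden $i$;
- (c) the entries of $\mathcal A_{t,s}-\mathcal A_0$ are at most $\gamma/(\eta n)$ in absolute value.

We show that, on an event not depending on $T$, these bounds improve by a factor of two. They hold at $T=0$, so continuity then gives them for all $T$.

On $\mathcal I$, (c) and (2) give $\|g_s\|\le R(1-\gamma)^s$ for integers $s\le T$. Thus $\nu_t$ has total variation at most $V=\eta\sqrt nR/\gamma$.

**Step 3: improving (b).** Let $z_i^*,b_i^*$ be the suprema of $|z_i|,|b_i|$ over $t\le T$ and $x$. By (6) and (b),
$$|v_i|\le VF_i\,\alpha_id^{-1/2}b_i^*,\qquad |u_i|\le\|\dot\sigma\|_\infty VF'_i\,\beta_id^{-1/2}z_i^*. \tag{7}$$
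With (a), this gives
$$z_i^*\le C_0\big(N_i+F_i\alpha_id^{-1/2}b_i^*\big),\qquad b_i^*\le C_0\big(N_i+F'_i\beta_id^{-1/2}z_i^*\big),$$
where $C_0\ge1$ depends only on $\sigma$ and $V$. Choose $C_1=4C_0^2$.

By Markov's inequality for the $k$-th moment, $C_0^2F_iF_i'\alpha_i\beta_i/d\le1/2$ holds for all $i$, except with probability $C\Gamma_k$. Solving the two inequalities then gives $z_i^*\le Z_iX_i/2$ and $b_i^*\le Q_iX_i'/2$.

**Step 4: the change of the signals.** From now on, $\Delta$ denotes the change since time zero. For hidden neurons put
$$e_i(t,x)=|\Delta z_i|/Z_i+|\Delta b_i|/Q_i+|\Delta\dot\sigma(h_i)|,$$
and put $e=0$ at input and output nodes. For heavy $i$, (b) gives $e_i\le Y$. For light $i$ we have $Z_i,Q_i\le\sqrt2$, so (7) gives
$$e_i\le\big(|\phi_i|+|\psi_i|+Kd^{-1/2}\big)Y.$$
Combine this with Lemma 3 and the bounds on the sums of $\hat m$. For every tame family $Y_{ij}\ge0$, uniformly in $t\le T$ and $x$,
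$$\sum_{l,i,j}\hat m_{ij}Y_{ij}(e_i^2+e_j^2)\le\rho^2Y. \tag{8}$$
The variable $Y$ does not depend on $T$.

Since $|\Delta(b_iz_j)|\le Q_iZ_j(X_je_i+X'_ie_j)$, we obtain
$$\|\nabla f(\theta_t,x)-\nabla f(\theta_0,x)\|_a\le\rho Y. \tag{9}$$
The norm $\|\nabla f(\theta_0,x)\|_a$ is tame. Hence the entries of $\mathcal A_{t,s}-\mathcal A_0$ are at most $\rho Y$ in absolute value.

**Step 5: improving (a) and (c).** By (6) and (b), for a tame family $Y_{ij}$,
$$|v_i-\bar v_i|\le\sqrt d\int\sum_j\hat m_{ij}Y_{ij}\big(e_i(s,x')+e_j(s,x')+e_j(t,x)\big)\,d|\nu_t|.$$
The corresponding bound holds for $u_j-\bar u_j$, with one more term $e_j(t,x)$ from the factor $\dot\sigma$. Cauchy–Schwarz and (8) give
$$\sum_i\frac{(v_i-\bar v_i)^2+(u_i-\bar u_i)^2}{\pi_i}\le d\rho^2Y. \tag{10}$$

On the other hand, $|\bar v_i|+|\bar u_i|\le\sqrt d\,\pi_iY^0_i$, where $Y_i^0$ is tame with bounds *independent of $B$*. First choose $B$ so that $\sum_i\pi_i(Y_i^0)^2\le B^2/16$ with probability $1-\delta/3$. Next choose $C$ so that the variables $Y$ in (10) and in the kernel bound are at most $C$ with probability $1-\delta/3$. Finally, choose $c$ so small that the exception in Step 3 has probability at most $\delta/3$, and
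$$C\rho^2\le B^2/16,\qquad C\rho\le\gamma/(2\eta n).$$
Then $v,u\in\frac12\mathcal E$, and (c) improves by a factor of two. So (a)–(c) hold for all times, and $\mathcal D\le C\rho$. ∎

### A.5 Proof of Theorem 3

Since $\kappa\le\sqrt d$, induction over the layers shows that $\alpha_i,\beta_i$ are at most a constant times the plain incoming and outgoing averages. So $\sum_i\pi_i\le C$ and $\ell_i\le C\kappa$. Also $\Gamma_k\le Cd^{1-2k\epsilon}\to0$ for large fixed $k$. Theorem 2 applies with $K=C\kappa$, $\tau(K)=0$, and $\epsilon/2,\delta/2$ in place of $\epsilon,\delta$.

Put $r=\kappa/\sqrt d$. Write $X\prec A$ if, for every $\epsilon'>0$, we have $|X|\le d^{\epsilon'}AY$ with $Y$ tame. For quantities that depend on the trajectory, this is meant uniformly in time, on the event of Appendix A.4. Once (a)–(c) hold, Steps 4 and 5 there apply with every $\epsilon'$. So (10) and Lemma 3 give
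$$\|v-\bar v\|,\|u-\bar u\|\prec r\sqrt\kappa,\qquad \|\Delta z\|,\|\Delta b\|,\|\psi\|\prec\sqrt\kappa, \tag{11}$$
and Lemma 2 gives $\|\psi\|_\infty\prec1$.

By (9), the inner product of two gradient changes is $\prec r^2$. It therefore suffices to bound
$$E=\langle\nabla f(\theta_t,x)-\nabla f(\theta_0,x),\nabla f(\theta_0,x')\rangle_a.$$

**Step 1: vectors at initialization.** Below, $h,z,q,b$ are initial values at $x$, primes refer to $x'$, and $S^l=\operatorname{diag}\dot\sigma(h^l)$. For $1\le l\le H$ define
$$\lambda^l_i=b'_i\sum_jm^l_{ij}z_jz'_j,\qquad \tilde\lambda^l_j=z_j'\sum_im^{l+1}_{ij}b_ib_i',$$
$$\chi^1=\lambda^1,\qquad \chi^l=\lambda^l+G^lS^{l-1}\chi^{l-1}.$$
As functions of the output layer $w=W^L$, the vectors $q,\lambda,\chi$ are odd and $\tilde\lambda$ is even. Let $D$ be the derivative in $\theta_0$. We claim that each $U\in\{\lambda^l,\tilde\lambda^l,\chi^l\}$ satisfies
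$$\|U\|\prec\sqrt{\kappa/d},\qquad \|U\|_\infty\prec\kappa/d,\qquad \|DU\|\prec\kappa/d. \tag{12}$$

Indeed, $\|D(Gy)\|\le\|G\|\|Dy\|+\|y\|_\infty$, and likewise for $G^\top$. Together with Lemma 2, this shows that $h,z,\dot\sigma(h),q,b$ have sup norms and derivative norms $\prec1$.

We have $\lambda_i,\tilde\lambda_i\prec\pi_i$ and $\sum_i\pi_i^2\le C\kappa/d$. For inner layers, Schur's test gives $\|m^l\|\le\kappa/d$. For the two outer layers, the vector multiplied by $m^l$ or its transpose is constant. This proves (12) for $\lambda$ and $\tilde\lambda$.

For $\chi^l$, the recursion gives the first and third bounds from (12) at layer $l-1$. Each $\chi^l_i$ has mean zero, so Poincaré's inequality gives the second.

**Step 2: expansion.** For $\zeta\in\mathbb R^{\mathcal X}$ with $\|\zeta\|_1\le V$, put
$$y^l=\sqrt d\sum_{x''\in\mathcal X}\zeta_{x''}\chi^l[x''],\qquad \tilde u^l=\sqrt d\sum_{x''\in\mathcal X}\zeta_{x''}S^l\tilde\lambda^l[x''],$$
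where $[x'']$ means that $x'$ is replaced by $x''$. By (12), both vectors have norm $\prec\sqrt\kappa$, and sup norm and derivative norm $\prec r$.

Take $\zeta_{x''}=\nu_t(\mathbb N\times\{x''\})$. Then $\bar u=\tilde u$ and $\bar v^l=\sqrt d\sum\zeta_{x''}\lambda^l[x'']$. We have $\Delta h^1=v^1$ and $\Delta h^l=G^l\Delta z^{l-1}+v^l$, and
$$\|\Delta z^l-S^ly^l\|\le C\|\Delta h^l-y^l\|+C\|y^l\|_\infty\|y^l\|.$$
By (11) and induction, $\Delta h^l-y^l$ and $\Delta z^l-S^ly^l$ have norm $\prec r\sqrt\kappa$. Moreover,
$$\|\Delta\dot\sigma(h^l)\odot\psi^l\|\le C\|y^l\|_\infty\|\psi^l\|+C\|\Delta h^l-y^l\|\|\psi^l\|_\infty\prec r\sqrt\kappa.$$
Hence, up to an error of norm $\prec r\sqrt\kappa$,
$$\Delta b^l-S^l\psi^l=q^l\odot\big[\dot\sigma(h^l+y^l)-\dot\sigma(h^l)\big]+\tilde u^l.$$

Now
$$E=\sum_{l,i,j}m_{ij}b'_iz'_j\big(z_j\Delta b_i+b_i\Delta z_j+\Delta b_i\Delta z_j\big).$$
The last product occurs only in inner layers, and contributes $\prec(\kappa/d)\|\Delta b\|\|\Delta z\|\prec r^2$. The rest equals $\sum_l\big(\langle\lambda^l,\Delta b^l\rangle+\langle\tilde\lambda^l,\Delta z^l\rangle\big)$.

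Since $\psi^H=0$ and $\psi^l=(G^{l+1})^\top\Delta b^{l+1}$ for $l<H$,
$$\sum_l\langle\lambda^l,\Delta b^l\rangle=\sum_l\langle\chi^l,\Delta b^l-S^l\psi^l\rangle.$$
An error of norm $r\sqrt\kappa$, paired with a vector of norm $\sqrt{\kappa/d}$, contributes at most $r^2$. Therefore $E-\Xi(\zeta)\prec r^2$, where
$$\Xi(\zeta)=\sum_l\Big(\langle\tilde\lambda^l,S^ly^l\rangle+\langle\chi^l,\tilde u^l\rangle+\big\langle\chi^l\odot q^l,\ \dot\sigma(h^l+y^l)-\dot\sigma(h^l)\big\rangle\Big).$$

**Step 3: the odd part.** Fix a deterministic $\zeta$. The vector $h^l$ does not depend on $w$, so the product rule and (12) give
$$\|\nabla_w\Xi\|\prec(\kappa/d)\sqrt\kappa+r\sqrt{\kappa/d}\le2r^2.$$
By Poincaré's inequality in $w$, the part of $\Xi$ that is odd in $w$ is $\prec r^2$.

**Step 4: the even part.** This part equals $\frac12\sum_l\Xi_l$, where, within layer $l$,
$$\Xi_l=\sum_iP_i,\qquad P_i=\chi_iq_i\big[\dot\sigma(h_i+y_i)+\dot\sigma(h_i-y_i)-2\dot\sigma(h_i)\big].$$
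Put
$$O_i=\chi_iq_i\big[\sigma(h_i+y_i)+\sigma(h_i-y_i)-2\sigma(h_i)\big].$$
The last bracket is at most $Cy_i^2$ in absolute value. So $\sum_i|O_i|\prec(\kappa/d)\kappa=r^2$. Also $\|P\|\prec(\kappa/d)\sqrt\kappa\le r^2$.

Let $\tilde z=z^{l-1}/\sqrt{d_{l-1}}$, and differentiate in $W^l$ only. Since $\nabla h_i=e_i\tilde z^\top$, we have $\nabla O_i=P_i\,e_i\tilde z^\top+\mathcal R_i$, where
$$\|\mathcal R_i\|_F\le Cy_i^2\|\nabla(\chi_iq_i)\|_F+C|\chi_iq_iy_i|\,\|\nabla y_i\|_F.$$
By (12) and Cauchy–Schwarz,
$$\sum_i\|\mathcal R_i\|_F\prec(\kappa/d)\kappa+r\sqrt{\kappa/d}\,\sqrt\kappa=2r^2.$$

Consider the vector field $\Phi=O\tilde z^\top$ on the space of matrices $W^l$. The bounds above give
$$\|\Phi\|_F+\|D\Phi\|_F\prec r^2,\qquad \langle W^l,\Phi\rangle=\sum_iO_ih_i\prec r^2,\qquad \operatorname{div}\Phi-\|\tilde z\|^2\,\Xi_l\prec r^2.$$
Meyer's inequality, applied conditionally on the other layers, now yields $\|\tilde z\|^2\,\Xi_l\prec r^2$.

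**Step 5: conclusion.** The quantities bounded in Steps 3 and 4 are Lipschitz in $\zeta$ with constant $\prec1$. The set $\{\|\zeta\|_1\le V\}$ has a net of mesh $1/d\le r^2$ and polynomial size. So both bounds hold uniformly in $\zeta$, and hence at the random values produced by training.

If $\Sigma^{(l)}(x,x)>0$, then $\|\tilde z\|^2$ is bounded below with probability tending to one. If $\Sigma^{(l)}(x,x)=0$, then $\sigma\not\equiv0$ forces $z^0=\dots=z^{l-1}=0$. In that case $\chi^l=0$ and $\Xi_l=0$.

Taking $\epsilon'=\epsilon/2$ and applying Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 5

Define $\bar\alpha,\bar\beta$ like $\alpha,\beta$, but with the factors $1+\bar\alpha_j$ and $1+\bar\beta_i$ in the recursions. Each of $\bar\alpha_i$, $\bar\beta_i$ and $\bar\alpha_i\bar\beta_i$ is a sum of boundedly many averages of products of weights from *distinct* layers. By independence, these products have finitely many laws, all integrable. Averaging preserves uniform integrability. So the variables
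$$U_i=(1+\bar\alpha_i)(1+\bar\beta_i)$$
are uniformly integrable over $i$ and $d$.

By Markov's inequality, $d^{-1}\sum_iU_i$ is bounded in probability, and in probability
$$\frac1d\sum_iU_i\mathbf 1\{U_i>d^{1/4}\}\to0,\qquad \frac1d\max_iU_i\to0.$$
When $\max_iU_i\le d$, induction gives $\alpha_i\le\bar\alpha_i$ and $\beta_i\le\bar\beta_i$. Then $\ell_i\le U_i$ and $\alpha_i\beta_i\le U_i$. Consequently $d^{-1}\sum_i\ell_i$ is bounded in probability, $\tau(d^{1/4})\to0$, and
$$\Gamma_2\le\frac{\max_iU_i}d\cdot\frac{\sum_iU_i}d\to0.$$
Also $\kappa/d\to0$, and $\bar a^l\to\mu_l$ by the law of large numbers.

Condition on the weights. Theorem 1 gives $\mathcal A_0\to\mathcal A_\infty$, so $\mathcal I$ has probability arbitrarily close to one for suitable $R,\gamma$. Theorem 2, with $K=d^{1/4}$, $\epsilon=1/8$, $k=2$ and $M$ large, gives $\mathcal D\to0$ in probability. Theorem 4 finishes the proof. ∎

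### A.7 Proof of Theorem 6

Write $h=h^H$, $w=W^L$ and $z=z^{H-1}$. Put
$$\varrho_i=\sum_jm_{ij}z_j^2\le r_i,\qquad \lambda_i=\sqrt d\,\varrho_i,\qquad t_i=\lambda_i\cos h_i.$$
The first step changes $h_i$ to $h_i+t_iw_i$. The two quantities in the theorem equal $\sum_i\varrho_iU_i$ and $\sum_i\varrho_iU_i'$, where
$$U_i=\tfrac12w_i^2\big[\cos2h_i-\cos(2h_i+2t_iw_i)\big],$$
$$U'_i=\lambda_i^{-1}w_i\big[\sin h_i+t_iw_i\cos h_i-\sin(h_i+t_iw_i)\big],$$
with $U_i'=0$ if $\lambda_i=0$. Gaussian integration gives
$$\mathbb E_wU_i=\tfrac12\cos(2h_i)\big[1-(1-4t_i^2)e^{-2t_i^2}\big],\qquad \mathbb E_wU'_i=\cos^2(h_i)\big[1-e^{-t_i^2/2}\big].$$
Both brackets are comparable to $\min(1,t_i^2)$. So both means are at least $c\min(1,\lambda_i^2)$ when $|h_i|\le1/2$. For all $h_i$, their absolute values and the second moments in $w$ are at most $C\min(1,\lambda_i^2)$. These constants are absolute.

Given the lower layers, the pairs $(h_i,w_i)$ are independent, with $h_i\sim\mathcal N(0,s^2)$ and $s^2=\|z\|^2/d_{H-1}$. Here $s^2\to\Sigma^{(H)}(x,x)\in(0,x^2]$. For small $x$, on the event $s\le2x$, both conditional means are therefore at least $c\min(1,\lambda_i^2)$.

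By exchangeability, $\mathbb E\varrho_i=r_i\,\mathbb Es^2\ge cr_i$. For $r_i>0$ we also have
$$\varrho_i\min(1,d\varrho_i^2)\ge(\varrho_i/r_i)^3\,r_i\min(1,dr_i^2).$$
Let $X$ be either sum. Jensen's inequality and conditional independence give
$$\mathbb EX\ge c\Lambda-C\Lambda\,\mathbb P(s>2x),\qquad \mathbb EX^2\le C\Lambda\big(\Lambda+\max_ir_i\big).$$
Since $\mathbb P(s>2x)\to0$, the Paley–Zygmund inequality proves the general claim.

In (i), $\Lambda=\min(1,\kappa^2/d)\ge\kappa/d=\max_ir_i$.

In (ii), let $N=d\,d_{H-1}\le d^2$ be the number of weights. Before normalization, their sum is $(1+o(1))N\log N$ in probability, by truncation and Chebyshev's inequality. The weights in $[Nd^{-1/3},N]$ have a sum with mean $\frac13N\log d$ and variance at most $N^2$. With probability tending to one, every row containing such a weight has $r_i\ge d^{-1/2}$. Hence $\Lambda\ge1/16$ with probability tending to one, while $\max_ir_i\le1$.

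It remains to check $\mathcal I$. In (ii), put $u=N\sqrt{\log N}$. Truncation at $u$ shows that the unnormalized weights at a given hidden neuron sum to more than $u$ with probability $O(d_{H-1}/u)$. A union bound gives $\kappa=o(d)$ in probability after normalization. In both cases, Theorem 1 then gives $\mathcal A_0(x,x)\to\Sigma^{(H)}\dot\Sigma^{(L)}\in(0,1)$. Since $g_0=-1$ and $\eta=1$, we obtain $\mathbb P(\mathcal I)\to1$ for $R=1$ and small $\gamma$. ∎
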